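# Dealing Colors Around a Circle: A Short Proof for the Positive Influence Dominating Set Polytope on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive influence dominating set (PIDS) of a graph is a set $T$ of nodes such that each node $i$ outside $T$ has at least $g_i$ neighbors in $T$. Raghavan and Zhang (2022) proved that, on trees, their extended formulation projects onto the PIDS polytope, and they listed the inequalities of the projection. We give a short, self-contained proof of both statements. One pass from the root to the leaves writes any rational point of the projection as an average of PIDSs. We also revisit their facet characterization for arbitrary graphs. As printed, it fails in both directions, on a single edge and on a four-cycle. We give a corrected characterization with a short proof, and show that deciding whether one of these inequalities defines a facet is NP-complete on arbitrary graphs.

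**Summary of Contribution.** The proof of Raghavan and Zhang for trees combines a dynamic program, a dual solution built from it, and a classification of the extreme rays of a projection cone. Here one counting argument replaces the first two, and a one-line identity replaces the third. The argument also yields the integer decomposition property on trees.

**Keywords:** dominating set • trees • convex hull • facets • integer decomposition

## 1. Introduction

Consider a campaign on a social network in which only the people recruited directly have any influence. A person who is not recruited is won over once enough of that person's friends are recruited. The campaign wants to win over everyone at the least cost.

Formally, let $G=(V,E)$ be a finite simple graph. Node $i$ has neighbor set $n(i)$, a real weight $b_i$, and an integer threshold $g_i$ with $0\le g_i\le \deg(i)$. A set $T\subseteq V$ is a *positive influence dominating set* (PIDS) if $|n(i)\cap T|\ge g_i$ for all $i\notin T$. The PIDS problem asks for such a set of minimum weight. The *PIDS polytope* $P(G)$ is the convex hull of the incidence vectors of these sets. Our main subject is the linear description of $P(G)$ when $G$ is a tree.

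### 1.1. Related Literature

Raghavan and Zhang (2022), who assume $g_i\ge1$, give an extended formulation and prove that it is exact on trees (their Theorem 2). They project it to describe $P(G)$ for trees in the node variables (their Theorem 4). They also state facet conditions for the projected inequalities on arbitrary graphs (their Theorem 6).

The same sets are known as $f$-dominating sets. Under that name, Dell'Amico and Neto (2019) had already studied the polytope and described it completely for trees. For ordinary domination, see Saxena (2004) and Baïou and Barahona (2014). Dupont-Bouillard et al. (2025) describe the co-2-plex polytope of a tree, which after complementation is the case $g_i=\deg(i)-1$.

The ingredients of our proof are classical. Proving a convex hull result by assigning a set of prescribed size to each variable is the method of Zuckerberg (2016), developed further by Gupte et al. (2020) and Bärmann and Schneider (2021). Laying arcs end to end around a circle is the wrap-around rule of McNaughton (1959). Extending locally consistent distributions along a tree is standard in graphical models (Wainwright and Jordan 2008). What we add is a symmetric edge invariant, Equation (7), that allows the wrap-around rule to be applied at each node in turn.

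### 1.2. Contributions and Organization

Sections 2 and 3 prove the tree theorem of Raghavan and Zhang, that is, their Theorems 2 and 4, for all trees, thresholds, and weights. The only outside facts used are the elementary properties of rational polytopes. Table 1 compares the two proofs. We have not been able to examine the proofs of Dell'Amico and Neto, so the table does not cover them, and we claim no priority for the description or the facets of the tree polytope.

**Table 1.** The two proofs of the tree theorem

| Step | Raghavan and Zhang (2022) | This paper |
|---|---|---|
| Producing integer solutions | Dynamic program with star contraction and backtracking | One dealing rule, independent of the weights |
| Proving exactness | Four families of dual variables, six complementary slackness conditions, three cases | Adding up arc lengths |
| Projecting | Extreme rays of a projection cone | Expanding a sum of minima |

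Section 4 turns to their Theorem 6, the main result of their polyhedral study. That theorem is false as printed, so we prove a corrected version for all graphs. The corrected conditions become explicit when the central node of the inequality lies in no triangle. Section 5 concludes.

## 2. The Extended Formulation on Trees

Subdivide each edge $\{i,j\}$ by a dummy node $d=d(i,j)=d(j,i)$. The linear relaxation of the extended formulation of Raghavan and Zhang is

$$
\begin{aligned}
\text{(LP3)}\quad \text{Minimize}\quad & \sum_{i\in V} b_ix_i && && (1)\\
\text{Subject to:}\quad & y_{di}\le x_j,\quad x_i\le y_{id} && \forall i\in V,\ j\in n(i),\ d=d(i,j), && (2)\\
& y_{id}+y_{di}=1 && \forall i\in V,\ j\in n(i),\ d=d(i,j), && (3)\\
& \sum_{j\in n(i)} y_{d(i,j)\,i}+g_ix_i\ge g_i && \forall i\in V, && (4)\\
& 0\le x\le 1,\quad 0\le y\le 1. && && (5)
\end{aligned}
$$

Let $Q(G)$ be the projection of its feasible region onto the $x$ variables. It is a rational polytope.

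Fix $x\in[0,1]^V$ and eliminate $y_{id}$ by (3). Apart from (4), the constraints now say only that $0\le y_{di}\le\min\{x_j,1-x_i\}$. Constraint (4) can be met if and only if it is met with every $y_{di}$ at this upper bound. Hence $Q(G)$ consists of the points $x\in[0,1]^V$ with

$$
\sum_{j\in n(i)}\min\{x_j,\,1-x_i\}\ \ge\ g_i(1-x_i)\qquad\forall i\in V. \tag{6}
$$

For binary $x$, Inequality (6) reads $0\ge0$ if $x_i=1$, and $\sum_{j\in n(i)}x_j\ge g_i$ if $x_i=0$. Thus $P(G)\subseteq Q(G)$ for every graph.

**Theorem 1.** *If $G$ is a tree, then $Q(G)=P(G)$. In particular, for all weights, LP3 on a tree has an optimal solution in which $x$ is binary.*

**Proof.** It suffices to show that each rational $x\in Q(G)$ lies in $P(G)$. Choose a positive integer $M$ such that every $m_i=Mx_i$ is an integer. We give each node $i$ a set $C_i$ of $m_i$ colors from $\{1,\dots,M\}$ so that *each color missing at $i$ is held by at least $g_i$ neighbors of $i$.* The nodes holding any one color then form a PIDS, and $x$ is the average of the incidence vectors of these $M$ sets.

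On each edge $\{i,j\}$ with both ends colored, we maintain

$$
|C_i\cup C_j|=\min\{m_i+m_j,\,M\}. \tag{7}
$$

This condition is symmetric in $i$ and $j$. Subtracting $m_i$ shows that it holds if and only if $j$ has exactly $t_{ij}=\min\{m_j,M-m_i\}$ of the $M-m_i$ colors missing at $i$.

Root the tree and give the root any color set of the right size. Visit the nodes from the root downward. On visiting $i$, color its children as follows.

1. Arrange the colors missing at $i$ around a circle. If $i$ has a parent $p$, then $p$ holds $t_{ip}$ of them by (7). Place these first, as one arc.
2. Continue around the circle from the end of that arc, or from anywhere if $i$ is the root. Deal to each child $j$ in turn the next $t_{ij}$ colors. They are distinct because $t_{ij}\le M-m_i$.
3. Complete $C_j$ with any $m_j-t_{ij}$ colors of $C_i$. This is possible because $m_j-t_{ij}=\max\{0,m_i+m_j-M\}\le m_i$.

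If $m_i=M$, the circle is empty and only Step 3 acts. In all cases, (7) holds on the new edges.

The arcs of the neighbors of $i$ lie end to end. By (6), their total length is

$$
\sum_{j\in n(i)}t_{ij}\ \ge\ g_i(M-m_i),
$$

so they go around the circle at least $g_i$ times. No arc contains a color twice. Hence each color missing at $i$ is held by at least $g_i$ different neighbors. □

To illustrate, let $M=5$, $g_i=2$, and $C_i=\{5\}$. Suppose the parent of $i$ holds $\{1,2,3\}$, and its two children need three and two colors. They are dealt $\{4,1,2\}$ and $\{3,4\}$. Each of the colors $1,\dots,4$ then appears on two neighbors of $i$.

The proof applies to every $M$ for which $Mx$ is integral. It therefore also gives the integer decomposition property.

**Corollary 1.** *If $G$ is a tree and $M$ is a positive integer, then every integer vector in $M\cdot P(G)$ is a sum of $M$ incidence vectors of PIDSs.*

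## 3. The Formulation on the Node Selection Variables

Write $x(S)=\sum_{j\in S}x_j$. The projected inequalities of Raghavan and Zhang, their (23) and (24), are

$$
(g_i-q)\,x_i+x(S)\ \ge\ g_i-q\qquad \forall i\in V,\ S\subseteq n(i)\ \text{ with }\ q=\deg(i)-|S|<g_i. \tag{8}
$$

**Theorem 2.** *For every graph, $Q(G)$ is described by (8) and $0\le x\le1$. If $G$ is a tree, these inequalities describe $P(G)$.*

**Proof.** Choosing the smaller term for each neighbor gives

$$
\sum_{j\in n(i)}\min\{x_j,1-x_i\}=\min_{S\subseteq n(i)}\Big\{x(S)+(\deg(i)-|S|)(1-x_i)\Big\}.
$$

So (6) says that $x(S)\ge(g_i-q)(1-x_i)$ for all $S\subseteq n(i)$. For $q<g_i$ this is (8), and for $q\ge g_i$ it follows from the bounds. The second statement follows from Theorem 1. □

This completes the proof of the tree theorem.

## 4. Polyhedral Study on Arbitrary Graphs

Now let $G$ be arbitrary. Put $r_v=\deg(v)-g_v$ for each node $v$, and write $U+v$ for $U\cup\{v\}$. Call a node set $U$ *free* if $V\setminus U$ is a PIDS. Equivalently, each $v\in U$ has at most $r_v$ neighbors in $U$. Subsets of free sets are free, and so are independent sets. In particular, the empty set and all singletons are free, so $P(G)$ is full dimensional.

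Fix one inequality (8), given by $i$ and $S$, and put

$$
a=g_i-q=|S|-r_i\ge1,\qquad \gamma_k=|n(k)\cap S|-r_k\quad(k\ne i).
$$

In this notation, Theorem 6 of Raghavan and Zhang (2022) asserts that the inequality defines a facet if and only if:

- **(R1)** $\gamma_j\le0$ for all $j\in S$;
- **(R2)** $r_j\ge1$ for all $j\in n(i)$;
- **(R3)** $a\le|S|-1$ if $|S|\ge2$, and $a=1$ if $|S|=1$;
- **(R4)** $\gamma_k\le a$ for all $k\neq i$ with $\gamma_k>0$.

**Proposition 1.** *Conditions (R1)–(R4) are neither necessary nor sufficient, even when all thresholds equal one.*

**Proof.** For a single edge $\{i,j\}$, the polytope is the triangle with vertices $(1,0)$, $(0,1)$, and $(1,1)$. The inequality $x_i+x_j\ge1$ defines a facet, but $r_j=0$ violates (R2).

For the four-cycle $i,j,k,\ell$, take $S=\{j,\ell\}$, which gives $x_i+x_j+x_\ell\ge1$. Here every $r_v=1$, $a=1$, $\gamma_j=\gamma_\ell=-1$, and $\gamma_k=1$. So (R1)–(R4) hold. No single node dominates the cycle, so every PIDS with $x_i+x_j+x_\ell=1$ also has $x_k=1$. The face therefore has dimension at most two, whereas a facet has dimension three. □

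For the corrected statement, let

$$
\mathcal B=\{B\subseteq S:\ |B|=r_i\text{ and }B+i\text{ is free}\}.
$$

**Theorem 3.** *On any graph, Inequality (8) defines a facet of $P(G)$ if and only if:*

- **(F1)** *$S$ is free;*
- **(F2)** *the incidence vectors of the sets $B+i$, for $B\in\mathcal B$, have rank $|S|$;*
- **(F3)** *for each $k\notin S+i$, either $S+k$ is free or $B+i+k$ is free for some $B\in\mathcal B$.*

**Proof.** Substituting $z=\mathbf 1-x$ turns $P(G)$ into the convex hull of the free sets, and turns the inequality into $az_i+z(S)\le|S|$. Call a free set *tight* if it gives equality. The polytope is full dimensional and the right-hand side is nonzero. So we have a facet exactly when the incidence vectors of the tight sets span $\mathbb R^V$.

Let $W=S+i$. A tight set stays tight when nodes outside $W$ are deleted. Thus, if $k\notin W$ lies in a tight set, its unit vector is the difference of two tight vectors. It follows that the tight sets span $\mathbb R^V$ if and only if every $k\notin W$ lies in a tight set and the tight subsets of $W$ span $\mathbb R^W$.

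The tight subsets of $W$ are the sets $B+i$ with $B\in\mathcal B$, together with $S$ if it is free. The first requirement is therefore (F3). The sets $B+i$ lie in the $|S|$-dimensional subspace $z(S)=r_iz_i$ of $\mathbb R^W$, and $S$ does not. The second requirement is therefore (F1) together with (F2). □

We use the following fact twice below: if $1\le r\le|S|-1$, the incidence vectors of the $r$-subsets of $S$ span $\mathbb R^S$. Indeed, their differences include all differences of two unit vectors, and each of them has a nonzero coordinate sum.

**Corollary 2.** *Suppose that $i$ lies in no triangle. If $|S|=1$, Inequality (8) defines a facet. If $|S|\ge2$, it defines a facet if and only if:*

1. *$r_v\ge1$ for all $v\in S+i$;*
2. *for each $k\notin S+i$ with $\gamma_k>0$, we have $\gamma_k\le a$, and at most $a$ nodes $j\in n(k)\cap S$ have $r_j=1$.*

*On a tree, Condition 2 always holds.*

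**Proof.** The set $S$ is independent, so (F1) holds. If $S=\{j\}$, then $r_i=0$ and $\mathcal B=\{\emptyset\}$, which gives (F2). No node is adjacent to both $i$ and $j$, which gives (F3).

Let $|S|\ge2$. The family $\mathcal B$ consists of all $r_i$-subsets of $\{j\in S:r_j\ge1\}$. If $r_i=0$, it has one member and (F2) fails. If $r_i\ge1$, then $z_i=z(S)/r_i$ on the vectors in (F2), so (F2) says that $\mathcal B$ spans $\mathbb R^S$. This requires $r_j\ge1$ for all $j\in S$, and it then holds because $r_i\le|S|-1$. Thus (F2) is equivalent to Condition 1.

Assume Condition 1. Take $k\notin S+i$ and put $K=n(k)\cap S$. The set $S+k$ is free if and only if $\gamma_k\le0$. If $\gamma_k>0$, then $K\ne\emptyset$, so $k$ is not adjacent to $i$. In that case $B+i+k$ is free if and only if $|B\cap K|\le r_k$ and no $j\in B\cap K$ has $r_j=1$. Equivalently, the $a$-element set $S\setminus B$ contains at least $\gamma_k$ nodes of $K$, including all those with $r_j=1$. Such a set exists exactly when the two bounds in Condition 2 hold.

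On a tree, $|K|\le1\le a$, so both bounds hold. □

Unless P = NP, no conditions that can be checked in polynomial time characterize these facets on all graphs.

**Proposition 2.** *Given $G$, the thresholds, $i$, and $S$, it is NP-complete to decide whether Inequality (8) defines a facet of $P(G)$.*

**Proof.** A list of $|V|$ linearly independent tight sets certifies a facet. For hardness, take a graph $H$ with node set $S$ and an integer $t$ with $1\le t\le|S|-1$. Deciding whether $H$ has a dominating set of size $t$ is NP-complete (Garey and Johnson 1979).

Form $G$ from $H$ by adding two nonadjacent nodes $i$ and $k$, each joined to all of $S$. Set $g_i=t$ and all other thresholds to one. Consider the inequality $tx_i+x(S)\ge t$, for which $r_i=|S|-t$.

The set $\{i,k\}$ is a PIDS, so (F1) holds. For each $t$-subset $D$ of $S$, the set $D+k$ is a PIDS. Hence $\mathcal B$ contains all $r_i$-subsets of $S$, and (F2) holds. The set $S+k$ is not free, because $i$ is not adjacent to $k$. Finally, $B+i+k$ is free if and only if $S\setminus B$ dominates $H$. So (F3) holds if and only if $H$ has a dominating set of size $t$. □

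## 5. Conclusions

Inequality (6) says that the neighbors of a node can cover its missing colors $g_i$ times over. On a tree, only one neighbor has been colored when a node is visited, so the circle can be arranged to start with that neighbor's colors. This observation proves that the extended formulation and its projection are exact on trees, and it gives integer decomposition there as well. On arbitrary graphs, Theorem 3 determines which projected inequalities define facets. Its conditions reduce to counting when the central node lies in no triangle, and testing them is NP-complete in general.
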